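# A GENERIC RESULT IN MINIMAX OPTIMIZATION WITH HÖLDER AND LIPSCHITZ DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $\max\{f_1+c_1,\dots,f_n+c_n\}$, $n\ge2$, on a complete metric space. Let $0\le\alpha<1$. We show that a tuple $(f_1,\dots,f_n)$ of $\alpha$-Hölder functions which is generic in the Hölder norm has the following property: for all $c$ in an open set of full measure containing the origin, the problem is well-posed, exactly one function is active at its solution, and the solution is locally constant in $c$. For Lipschitz functions on a locally compact complete space, the same statement holds if and only if the space is purely 1-unrectifiable. For $0<\alpha<1$ we also obtain a porosity estimate of exponential order, and show that this order is sharp on an interval.

*2020 Mathematics Subject Classification.* 49J35, 54E52, 28A75.

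*Key words and phrases.* Generic property, Hölder norm, minimax problem, porous set, purely unrectifiable space.

## 1. Introduction

Let $X$ be a complete metric space and let $n\ge 2$. Zaslavski [15] studied the problems
$$\max\{f_1(x),\dots,f_n(x)\}\to\min,\quad x\in X,$$
with continuous data, under uniform convergence. He proved that they are well-posed outside a $\sigma$-porous set. His main theorem [15, Theorem 4.1] concerns the set $\mathcal F_0$ of problems in which one function exceeds all the others by a fixed amount at all sufficiently good approximate solutions. It states that $\mathcal F_0$ is open and dense. Generic well-posedness of more general supinf problems, also in the uniform norm, was established by Kenderov and Lucchetti [11] and recently by Gaumont, Kamburova and Revalski [9].

Generic well-posedness of a minimization problem is known for much stronger norms as well [4, 5, 10]. Uniqueness of the active function is more delicate. For example, in the problem $\max\{x,-x\}\to\min$ on the real line, both functions remain active after every perturbation of small Lipschitz norm. In this paper we obtain the following results.

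1. The theorem of [15] holds for $\alpha$-Hölder data in the $\alpha$-Hölder norm, for every $0\le\alpha<1$ and every complete $X$. The case $\alpha=0$ is the setting of [15]. Moreover, for a generic $f$, the problem $f+c$ is well-posed and belongs to $\mathcal F_0$ for all $c\in\mathbb R^n$ outside a closed set of measure zero (Theorem 4.1).
2. For $\alpha=1$ and locally compact complete $X$, this statement about almost every $c$ holds if and only if $X$ is purely 1-unrectifiable (Theorem 4.2). Local compactness cannot be omitted (Example 5.1).
3. For $\alpha=0$ the complement of $\mathcal F_0$ is porous. For $0<\alpha<1$, data with Hölder constant at most $L$ lie within distance $r\le L$ of a ball of radius $re^{-CL/r}$ contained in $\mathcal F_0$, where $C=C(n,\alpha)$ (Theorem 3.1).
4. For $X=[0,1]$ and $0<\alpha<1$ this exponential order is sharp. Also, there are $\alpha$-Hölder data which cannot be brought into $\mathcal F_0$ by small perturbations of a given larger Hölder exponent (Theorem 5.1).

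The proof of the main result shows that the gradient of the optimal value, as a function of $c$, is generically a vertex of the simplex almost everywhere. The idea of pushing a gradient to extreme points by fine oscillations comes from the Baire category method for differential inclusions; see [3, 12]. For $\alpha=1$ we also use a theorem of Aliaga, Gartland, Petitjean and Procházka [1], which is closely related to work of Bate [2]. The porosity estimate combines Ekeland's principle [7] with the incremental minimization scheme of the theory of rate-independent systems [13].

We recall some terminology. A subset of a complete metric space is *residual* if it contains a countable intersection of open dense sets. A set $E$ is *porous* if there are $\lambda,r_0>0$ such that every closed ball of radius $r\le r_0$ contains a closed ball of radius $\lambda r$ which misses $E$. A metric space is *purely 1-unrectifiable* if it contains no bi-Lipschitz image of a compact subset of $\mathbb R$ of positive measure. We use the following result [1, Theorem A].

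**Proposition 1.1.** *Let $(X,\rho)$ be compact and purely 1-unrectifiable. Then there is $A\ge1$ such that for all $p,q\in X$ there is an $A$-Lipschitz function $\phi:X\to\mathbb R$ with $\phi(p)-\phi(q)=\rho(p,q)$ and*
$$|\phi(x)-\phi(y)|/\rho(x,y)\to0\quad\text{uniformly as }\rho(x,y)\to0 .$$

## 2. Well-posedness of minimax problems

Throughout, $(X,\rho)$ is a nonempty complete metric space and $n\ge2$. We write $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$, $|\cdot|$ for the Euclidean norm and $\operatorname{mes}$ for Lebesgue measure.

Let $\mathcal M$ be the set of continuous maps $f=(f_1,\dots,f_n):X\to\mathbb R^n$ for which $\hat f=\max_i f_i$ is bounded from below. Put
$$m(f)=\inf\hat f,\qquad S(f,\delta)=\{x\in X:\ \hat f(x)<m(f)+\delta\}.$$
For $c\in\mathbb R^n$ and $u:X\to\mathbb R$, the maps $f+c$ and $f+u$ have components $f_i+c_i$ and $f_i+u$. An index $i$ is *active* at $x$ if $f_i(x)=\hat f(x)$. We call $f$ *well-posed* if every minimizing sequence of $\hat f$ converges. In that case $\hat f$ has a unique minimizer, called the solution.

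For $u:X\to\mathbb R$ put $[u]_0=0$,
$$[u]_\alpha=\sup_{x\ne y}\frac{|u(x)-u(y)|}{\rho(x,y)^\alpha}\quad(0<\alpha\le1),\qquad \|u\|_\alpha=\max\{\|u\|_\infty,[u]_\alpha\}.$$
For maps into $\mathbb R^n$ we take the maximum over the components. For $0\le\alpha\le1$ set
$$\mathcal M_\alpha=\{f\in\mathcal M:\ [f]_\alpha<\infty\},\qquad d_\alpha(f,g)=\frac{\|f-g\|_\alpha}{1+\|f-g\|_\alpha},$$
where $\infty/\infty=1$. These metric spaces are complete, and $(\mathcal M_0,d_0)$ is the space studied in [15].

We say that $f\in\mathcal M$ has *index* $j$ and *margin* $\delta>0$ if
$$f_j(x)>f_i(x)+\delta\quad\text{for all }x\in S(f,\delta)\text{ and all }i\ne j.$$
Every smaller positive number is then a margin too. Let $\mathcal F_0$ be the set of all $f$ which have an index and a margin. This is the set $\mathcal F_0$ of [15]. If $f\in\mathcal F_0$, then exactly one index is active at each minimizer of $\hat f$.

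It follows from the definitions that
$$S(g,\delta-2s)\subset S(f,\delta)\quad\text{if }\|g-f\|_\infty\le s<\delta/2. \tag{2.1}$$
The first assertion below is a form of [15, Proposition 4.2].

**Proposition 2.1.** *Let $f\in\mathcal M$ have index $j$ and margin $\delta$.*

(i) *Every $g\in\mathcal M$ with $\|g-f\|_\infty<\delta/2$ belongs to $\mathcal F_0$.*

(ii) *If $c\in\mathbb R^n$ and $\|c\|_\infty\le\delta/4$, then $f$ and $f+c$ have the same minimizing sequences and the same index.*

*Proof.* By (2.1), $g$ has index $j$ and margin $\delta-2\|g-f\|_\infty$. This proves (i) and the last part of (ii). On $S(f,\delta)$ we have $\widehat{f+c}=\hat f+c_j$, and the infimum of this function is at most $m(f)+\delta/4$. Outside $S(f,\delta)$ we have $\widehat{f+c}\ge m(f)+3\delta/4$. Hence the minimizing sequences coincide. □

For a nonempty compact set $Q\subset\mathbb R^n$ put $S_Q(f,\delta)=\bigcup_{c\in Q}S(f+c,\delta)$. The next proof follows the usual scheme of generic variational principles [4].

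**Proposition 2.2.** *Let $0\le\alpha\le1$.*

(i) *For each $c\in\mathbb R^n$, the set of $f$ for which $f+c$ is well-posed is residual in $\mathcal M_\alpha$.*

(ii) *If $X$ is locally compact and $Q\subset\mathbb R^n$ is nonempty and compact, then the set of $f$ for which some $S_Q(f,\delta)$ is relatively compact is residual in $\mathcal M_\alpha$.*

*Proof.* In case (i) take $Q=\{c\}$. Let $O_k$ be the set of $f\in\mathcal M_\alpha$ such that some $S_Q(f,\delta)$ is covered by one ball of radius $1/k$ in case (i), and by finitely many such balls in case (ii). By (2.1), $O_k$ is open.

Let $f\in\mathcal M_\alpha$, $r>0$ and $\delta=r/(2k)$. For each $x$ the set $\{c: x\in S(f+c,\delta)\}$ is open. Hence there is a finite set $P\subset X$ which meets $S(f+c,\delta)$ for all $c\in Q$. In case (i) we take a singleton. Put $u=r\min\{\operatorname{dist}(\cdot,P),1\}$. Then $\|u\|_\alpha\le r$, and $m(f+u+c)<m(f+c)+\delta$ for $c\in Q$. Therefore every $x\in S_Q(f+u,\delta)$ satisfies $u(x)<2\delta$, so that $\operatorname{dist}(x,P)<1/k$. Thus $O_k$ is dense.

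Let $f\in\bigcap_kO_k$. In case (i) the minimizing sequences for $f+c$ are Cauchy, as required. In case (ii) the set $K=\bigcap_{\delta>0}\overline{S_Q(f,\delta)}$ is closed and totally bounded, hence compact. Every sequence $x_l\in S_Q(f,1/l)$ is totally bounded, so it has a subsequence converging to a point of $K$. Consequently a compact neighborhood of $K$ contains some $S_Q(f,1/l)$. □

## 3. A porosity result

By Proposition 2.1, a problem with margin $\delta$ is the center of an open ball of radius $\delta/2$, in the uniform norm, contained in $\mathcal F_0$. We now estimate the margin which a perturbation of size $r$ can create.

**Theorem 3.1.** (i) *For every $f\in\mathcal M$ and $r>0$ there is $g\in\mathcal F_0$ with margin $r/8$ such that $\|g-f\|_\infty\le3r/4$. Hence $\mathcal M\setminus\mathcal F_0$ is porous with respect to $d_0$.*

(ii) *Let $0<\alpha<1$, $f\in\mathcal M_\alpha$, $[f]_\alpha\le L$ and $0<r\le L$. Then there is $g\in\mathcal F_0$ with $\|g-f\|_\alpha\le r$ and with margin*
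$$r\exp\Big(-\frac{120\,n^3L}{(1-\alpha)r}\Big).$$

*Proof.* (i) Choose $x_0\in S(f,r/8)$ and an index $j$ active at $x_0$. Put
$$\phi=\min\{1,8(\hat f-f_j)/r\},\qquad g=f+(r/2)\phi+(r/4)e_j .$$
Then $m(g)\le\hat g(x_0)<m(f)+3r/8$. If $x\in S(g,r/8)$, then $\hat g(x)<m(f)+r/2$, so $\phi(x)<1$. Thus $f_j(x)>\hat f(x)-r/8$, and $g_j(x)>g_i(x)+r/8$ for $i\ne j$. For $r\le1$, the closed $d_0$-ball of radius $r/20$ about $g$ lies both in $\mathcal F_0$ and in the $d_0$-ball of radius $r$ about $f$.

(ii) We use the complete metric $\sigma=\rho^\alpha$. Put
$$\theta=\frac r{60n^3L},\qquad s_0=\theta\exp\Big(-\frac1{(1-\alpha)\theta}\Big),$$
and choose a natural number $N$ with $r/(4N)\le nLs_0$. Let
$$a=(1,2,\dots,n)/n,\qquad t_k=\frac{kr}{4N},\qquad F_k=\widehat{f+t_ka}\quad(0\le k\le N).$$
Choose $x_0\in S(f,r/4)$. Ekeland's variational principle gives, successively for $k=1,\dots,N$, points $x_k$ such that
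$$F_k(x_k)+\tfrac r2\sigma(x_k,x_{k-1})\le F_k(x_{k-1}),\qquad F_k(x_k)\le F_k(x)+\tfrac r2\sigma(x,x_k)\quad(x\in X).$$
Write $\sigma_k=\sigma(x_k,x_{k-1})$. Since $F_k\le F_{k-1}+r/(4N)$, induction yields
$$F_k(x_k)+\tfrac r2(\sigma_1+\dots+\sigma_k)\le m(f)+r/2 .$$
As $F_k\ge m(f)$, we obtain $\sum_k\sigma_k\le1$ and $F_k(x_k)\le\inf F_k+r/2$. Hence
$$F_k(x)\ge F_k(x_k)-\tfrac r2\min\{\sigma(x,x_k),1\},\quad x\in X,\ 1\le k\le N. \tag{3.1}$$

Next we find a scale at which the points $x_k$ have a small covering. For $s>0$ put $\nu(s)=\sum_k\min\{1,(\sigma_k/s)^{1/\alpha}\}$. Then
$$\int_0^\infty\nu(s)\,ds=\frac1{1-\alpha}\sum_k\sigma_k\le\frac1{1-\alpha}=\int_{s_0}^\theta\frac\theta s\,ds .$$
So we may fix $s\in[s_0,\theta]$ with $\nu(s)\le\theta/s$.

Declare $x_1$ a center. Going through $x_2,\dots,x_N$, declare a point a new center whenever its $\sigma$-distance from the latest center is at least $s$. By the triangle inequality for $\rho$, the steps between two consecutive centers contribute at least $1$ to $\nu(s)$. Thus there are at most $1+\nu(s)\le2\theta/s$ centers, and each $x_k$ with $k\ge1$ is at $\sigma$-distance less than $s$ from one of them.

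We claim that for some $k\ge1$
$$|f_i(x_k)+t_ka_i-f_j(x_k)-t_ka_j|>4Ls\quad\text{for all }i\ne j. \tag{3.2}$$
Otherwise each $t_k$ with $k\ge1$ is within $6nLs$ of a number $(f_i(z)-f_j(z))/(a_j-a_i)$, where $z$ is a center and $i<j$. There are at most $n^2\theta/s$ such numbers, and every point of $[0,r/4]$ is within $7nLs$ of one of them. This gives $r/4\le14n^3L\theta=14r/60$, a contradiction.

Take $k$ as in (3.2) and put
$$g=f+t_ka+u,\qquad u=r\min\{\sigma(\cdot,x_k),1\}-r/2 .$$
Then $\|g-f\|_\alpha\le r$. By (3.1),
$$\hat g(x)\ge\hat g(x_k)+\tfrac r2\min\{\sigma(x,x_k),1\}.$$
Let $j$ be the active index of $g$ at $x_k$. If $x\in S(g,rs/2)$, then $\sigma(x,x_k)<s$, and (3.2) gives $g_j(x)-g_i(x)>2Ls\ge rs/2$ for $i\ne j$. So $g$ has margin $rs/2$. Finally, $\theta/2\ge e^{-1/\theta}$, whence
$$rs/2\ge rs_0/2\ge r\exp\big(-2/((1-\alpha)\theta)\big).$$
This is the asserted margin. □

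## 4. Main results

For $f\in\mathcal M$ define
$$v_f(c)=m(f+c),\qquad G(f)=\{c\in\mathbb R^n:\ f+c\in\mathcal F_0\}.$$
The set $G(f)$ is open by Proposition 2.1. The function $v_f$ is Lipschitz and nondecreasing in each variable, and $v_f(c+(t,\dots,t))=v_f(c)+t$. Hence it is differentiable almost everywhere, and its gradient lies in the simplex
$$\Sigma=\{\lambda\in\mathbb R^n:\ \lambda_i\ge0,\ \textstyle\sum_i\lambda_i=1\}.$$

We work under the following hypothesis.

**(H)** Either $0\le\alpha<1$, or $\alpha=1$ and $X$ is locally compact and purely 1-unrectifiable.

For $\alpha>0$, call $u:X\to\mathbb R$ *flat* if $\|u\|_\alpha<\infty$ and $|u(x)-u(y)|/\rho(x,y)^\alpha\to0$ uniformly as $\rho(x,y)\to0$. For $\alpha=0$, call every bounded continuous function flat. Finite sums, maxima and minima of flat functions are flat. The next proposition uses standard constructions from the theory of little Lipschitz spaces [14].

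**Proposition 4.1.** *Assume (H), with $X$ compact if $\alpha=1$. There is $A\ge1$ such that every continuous $u$ with $\|u\|_\alpha<\infty$ is a uniform limit of flat functions $u_k$ with $[u_k]_\alpha\le A[u]_\alpha$.*

*Proof.* The case $\alpha=0$ is trivial. Put $K=[u]_\alpha$. If $0<\alpha<1$, let $\omega_k(s)=\min\{Ks^\alpha,ks\}$ and
$$u_k(x)=\inf_{y\in X}\big(u(y)+\omega_k(\rho(x,y))\big).$$
Since $\omega_k$ is nondecreasing and subadditive, $|u_k(x)-u_k(y)|\le\omega_k(\rho(x,y))$. Also
$$0\le u-u_k\le\sup_{s\ge0}(Ks^\alpha-ks)\to0 .$$
So the assertion holds with $A=1$.

If $\alpha=1$, let $P$ be a finite $1/k$-net in $X$. By Proposition 1.1, after multiplication by a constant and addition of a constant, for all $p,q\in P$ there is a flat $AK$-Lipschitz function $\phi_{pq}$ which agrees with $u$ at $p$ and $q$. The function $u_k=\max_{p\in P}\min_{q\in P}\phi_{pq}$ is flat and $AK$-Lipschitz, and it agrees with $u$ on $P$. Hence $\|u-u_k\|_\infty\le(A+1)K/k$. □

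**Proposition 4.2.** *Let $f\in\mathcal M$ and let $v_f$ be differentiable at $c$, with gradient $\lambda$. Put*
$$\Delta(x)=\widehat{f+c}\,(x)-v_f(c),\qquad s_i(x)=\widehat{f+c}\,(x)-f_i(x)-c_i .$$
*Then*
$$\sum_i\lambda_i\min\{s_i(x),t\}\le\Delta(x)+o(t)\quad(t\downarrow0), \tag{4.1}$$
*where the term $o(t)$ does not depend on $x\in X$.*

*Proof.* Let $\xi_i=\min\{s_i(x),t\}\in[0,t]$. Then
$$v_f(c+\xi)\le\max_i\big(f_i(x)+c_i+\xi_i\big)\le v_f(c)+\Delta(x).$$
On the other hand, $v_f(c+\xi)=v_f(c)+\sum_i\lambda_i\xi_i+o(t)$ uniformly for $\xi\in[0,t]^n$. □

Fix a cube $Q=z+[0,1]^n$ with $z\in\mathbb Z^n$, and put
$$J(f)=\int_Q|\nabla v_f(c)|^2\,dc .$$
Then $J(f)\le1$, with equality if and only if $\nabla v_f\in\{e_1,\dots,e_n\}$ almost everywhere in $Q$. If $\|g-f\|_\infty\to0$, then $v_g\to v_f$ uniformly. The gradients are bounded, so they converge weakly in $L^2(Q)$. Therefore
$$J(g)=J(f)+\int_Q|\nabla(v_g-v_f)|^2\,dc+o(1)\quad\text{as }\|g-f\|_\infty\to0. \tag{4.2}$$
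In particular, $J$ is lower semicontinuous under uniform convergence.

**Proposition 4.3.** *Let $0<\eta<1$ and $0<\kappa\le\eta/(4n)$, and let $f\in\mathcal M$ satisfy $J(f)\le1-\eta$. Then there are $i\ne j$ such that the functions*
$$u_t(x)=\kappa\operatorname{dist}\big(f_i(x)-f_j(x),\,t\mathbb Z\big),\quad t>0,$$
*satisfy*
$$\liminf_{t\downarrow0}J(f+u_t)\ge J(f)+\frac{\kappa^2\eta}{3n^2}.$$

*Proof.* If $\lambda\in\Sigma$ has at most one coordinate $\ge\kappa$, then
$$1-|\lambda|^2\le2(1-\max_i\lambda_i)\le2n\kappa\le\eta/2 .$$
Hence $\nabla v_f$ has at least two coordinates $\ge\kappa$ on a subset of $Q$ of measure at least $\eta/2$. So there are $i\ne j$ and a measurable set $E\subset Q$ with $\operatorname{mes}E\ge\eta/n^2$, at each point of which $v_f$ is differentiable and $\partial_iv_f,\partial_jv_f\ge\kappa$.

Put $\psi(s)=\kappa\operatorname{dist}(s,\mathbb Z)$ and $w_t=v_{f+u_t}-v_f$. Note that $0\le w_t\le\kappa t/2$. Fix $c\in E$. In the notation of Proposition 4.2,
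$$f_i(x)-f_j(x)=c_j-c_i+s_j(x)-s_i(x).$$
The function $s\mapsto t\psi(s/t)$ is $\kappa$-Lipschitz and has values in $[0,\kappa t/2]$. Hence (4.1) gives
$$\big|u_t(x)-t\psi((c_j-c_i)/t)\big|\le\kappa\min\{s_i(x),t\}+\kappa\min\{s_j(x),t\}\le\Delta(x)+o(t),$$
uniformly in $x$. Since $w_t(c)=\inf_x(\Delta(x)+u_t(x))$ and $\inf\Delta=0$, it follows that
$$R_t(c):=w_t(c)/t-\psi((c_j-c_i)/t)\to0\quad(t\downarrow0).$$
By bounded convergence, $R_t\to0$ in $L^2(E)$.

Let $E_t=E\cap(E-\frac t2e_j)$. Then $\operatorname{mes}(E\setminus E_t)\to0$. For $c\in E_t$,
$$D_t(c):=\frac{w_t(c+\frac t2e_j)-w_t(c)}{t/2}=\chi\Big(\frac{c_j-c_i}t\Big)+2R_t(c+\tfrac t2e_j)-2R_t(c),$$
where $\chi(s)=\kappa(1-4\operatorname{dist}(s,\mathbb Z))$. The function $\chi^2$ is periodic with mean $\kappa^2/3$. The Riemann–Lebesgue lemma for periodic functions now gives
$$\int_{E_t}D_t^2\,dc\to\frac{\kappa^2}3\operatorname{mes}E\ge\frac{\kappa^2\eta}{3n^2}.$$
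For almost every $c\in E_t$, the number $D_t(c)$ is the mean of $\partial_jw_t$ over the segment $[c,c+\frac t2e_j]\subset Q$. By the Cauchy–Schwarz inequality and Fubini's theorem, $\int_{E_t}D_t^2\le\int_Q|\nabla w_t|^2$. The assertion follows from (4.2). □

Denote by $\mathcal V$ the set of $f\in\mathcal M$ such that $\nabla v_f\in\{e_1,\dots,e_n\}$ almost everywhere in $\mathbb R^n$. Flat functions allow us to repeat the gain of Proposition 4.3 without accumulating Hölder norm.

**Proposition 4.4.** *Assume (H). Then $\mathcal V\cap\mathcal M_\alpha$ is residual in $\mathcal M_\alpha$.*

*Proof.* For each cube $Q$ and each $\eta\in(0,1)$, the set $\{f\in\mathcal M_\alpha: J(f)>1-\eta\}$ is open by (4.2). It suffices to show that it is dense, because $\mathcal V\cap\mathcal M_\alpha$ is a countable intersection of such sets.

First assume that $\alpha<1$ or that $X$ is compact. Let $f\in\mathcal M_\alpha$, $L>[f]_\alpha$ and $r>0$. Let $\mathcal U$ be the set of flat functions $u$ with $\|u\|_\alpha<r$. We claim that
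$$J^*:=\sup_{u\in\mathcal U}J(f+u)>1-\eta. \tag{4.3}$$
Suppose not. Take $A$ from Proposition 4.1 and put $\kappa=\min\{\eta/(4n),\,r/(4AL)\}$. Choose $u\in\mathcal U$ with
$$J(f+u)>J^*-\kappa^2\eta/(3n^2).$$
Proposition 4.3, applied to $f+u$, gives functions $u_t$ such that $J(f+u+u_t)>J^*$ for all small $t$. The differences of the components of $f+u$ are those of $f$. Hence $[u_t]_\alpha\le2\kappa L\le r/(2A)$. Also $\|u_t\|_\infty\le t/2$. By Proposition 4.1 and the lower semicontinuity of $J$, for each small $t$ there is a flat function $\tilde u_t$ with
$$[\tilde u_t]_\alpha\le r/2,\qquad\|\tilde u_t\|_\infty\le t,\qquad J(f+u+\tilde u_t)>J^*. \tag{4.4}$$

The function $u+\tilde u_t$ is flat, and its uniform norm is less than $r$ for small $t$. If $\alpha>0$, choose $\delta>0$ such that $|u(x)-u(y)|\le\frac r4\rho(x,y)^\alpha$ whenever $\rho(x,y)\le\delta$. This $\delta$ does not depend on $t$. Considering the cases $\rho(x,y)\le\delta$ and $\rho(x,y)>\delta$ separately, we get
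$$[u+\tilde u_t]_\alpha\le\max\{3r/4,\ [u]_\alpha+2t\delta^{-\alpha}\}<r$$
for small $t$. So $u+\tilde u_t\in\mathcal U$, which contradicts (4.4). This proves (4.3), and density follows.

Now let $\alpha=1$ and let $X$ be locally compact. By Proposition 2.2(ii), it suffices to approximate those $f$ for which some $S_Q(f,\delta)$ lies in a compact set $Y$. Let $0<r<\delta/2$. Applying (4.3) on $Y$, we find $u:Y\to\mathbb R$ with $\|u\|_1<r$ and $J(f|_Y+u)>1-\eta$. Extend $u$ to $X$ with the same norm, by McShane's formula and truncation. By (2.1), for $c\in Q$ the infimum defining $v_{f+u}(c)$ may be taken over $Y$. Hence $J(f+u)>1-\eta$. □

The equality $\nabla v_f(c)=e_j$ does not by itself exclude a second active index. For this purpose we use linear changes of the data. For $i\ne j$, let $T_{ij}$ be the linear map of $\mathbb R^n$ which replaces $(y_i,y_j)$ by $(2y_i-y_j,\,2y_j-y_i)$ and keeps the other coordinates. It is symmetric and invertible, and
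$$\max_ky_k\le\max_k(T_{ij}y)_k\le\max_ky_k+|y_i-y_j|. \tag{4.5}$$
In particular, $T_{ij}f\in\mathcal M_\alpha$ whenever $f\in\mathcal M_\alpha$.

**Proposition 4.5.** *If $f\in\mathcal V$ and $T_{ij}f\in\mathcal V$ for all $i\ne j$, then $\mathbb R^n\setminus G(f)$ has measure zero.*

*Proof.* Put
$$w_{ij}(c)=m(T_{ij}(f+c))=v_{T_{ij}f}(T_{ij}c).$$
By (4.5), $w_{ij}\ge v_f$. For almost every $c$, the function $v_f$ and all the functions $w_{ij}$ are differentiable at $c$, with
$$\nabla v_f(c)\in\{e_1,\dots,e_n\},\qquad\nabla w_{ij}(c)\in\{T_{ij}e_1,\dots,T_{ij}e_n\}.$$
Fix such a point $c$, and let $\nabla v_f(c)=e_j$. If $w_{ij}(c)=v_f(c)$, then $w_{ij}-v_f$ has a minimum at $c$, so the two gradients agree. But $T_{ij}e_k\ne e_j$ for every $k$. Therefore
$$w_{ij}(c)>v_f(c)\quad\text{for all }i\ne j. \tag{4.6}$$

Suppose that $g=f+c\notin\mathcal F_0$. Then there are $i\ne j$ and a minimizing sequence $\{x_l\}$ of $\hat g$ such that
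$$\limsup_l\,(g_j(x_l)-g_i(x_l))\le0 .$$
By (4.1), $\min\{s_j(x_l),t\}\le\Delta(x_l)+o(t)$. Letting $l\to\infty$, dividing by $t$ and then letting $t\downarrow0$, we see that $s_j(x_l)\to0$. Since $g_j-g_i\ge-s_j$, we conclude that $g_j(x_l)-g_i(x_l)\to0$. Now (4.5) gives $m(T_{ij}g)=m(g)$, contrary to (4.6). Thus $c\in G(f)$. □

We can now prove the main theorem.

**Theorem 4.1.** *Let $X$ be a complete metric space. Assume that $0\le\alpha<1$, or that $\alpha=1$ and $X$ is locally compact and purely 1-unrectifiable. Then $\mathcal F_0\cap\mathcal M_\alpha$ is open and dense in $(\mathcal M_\alpha,d_\alpha)$. Moreover, there is a residual set $\mathcal F\subset\mathcal M_\alpha$ such that every $f\in\mathcal F$ has the following properties.*

(a) *The set $G(f)$ is open, contains $0$, and has a complement of measure zero.*

(b) *For each $c\in G(f)$ the problem $f+c$ is well-posed, and exactly one index is active at its solution.*

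(c) *The solution and the active index are locally constant functions of $c\in G(f)$.*

*Proof.* The map $f\mapsto T_{ij}f$ of $\mathcal M_\alpha$ into itself is continuous. It is also open, since $T_{ij}f+p=T_{ij}(f+T_{ij}^{-1}p)$ for every continuous $p:X\to\mathbb R^n$ with $\|p\|_\alpha<\infty$. Hence preimages of residual sets under this map are residual. By Propositions 4.4 and 4.5, $G(f)$ has full measure for all $f$ in a residual set $\mathcal F_1$.

Each $f\in\mathcal F_1$ is a limit of problems $f+c\in\mathcal F_0$. So $\mathcal F_0\cap\mathcal M_\alpha$ is dense, and it is open by Proposition 2.1(i).

Let $\mathcal F$ be the set of $f\in\mathcal F_1\cap\mathcal F_0$ such that $f+c$ is well-posed for every $c\in\mathbb Q^n$. It is residual by Proposition 2.2(i), and (a) holds for its elements. Let $f\in\mathcal F$ and $c\in G(f)$. By Proposition 2.1(ii), all problems $f+c'$ with $c'$ near $c$ have the same index and the same minimizing sequences. Some of these $c'$ are rational, so (b) and (c) follow. □

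For $\alpha=0$, the first assertion of Theorem 4.1 is [15, Theorem 4.1]. For $\alpha=1$, pure 1-unrectifiability is also necessary for the statement about almost every $c$.

**Theorem 4.2.** *For a locally compact complete metric space $X$ the following assertions are equivalent.*

(i) *$X$ is purely 1-unrectifiable.*

(ii) *Properties (a)–(c) hold for all $f$ in a residual subset of $\mathcal M_1$.*

(iii) *The set of $f$ with $\operatorname{mes}(\mathbb R^n\setminus G(f))=0$ is dense in $\mathcal M_1$.*

*Proof.* Theorem 4.1 shows that (i) implies (ii), and (ii) implies (iii) by Baire's theorem.

Suppose that (i) fails. Then there are a compact set $Y\subset X$, numbers $a,b>0$ and a function $h:Y\to\mathbb R$ such that $\operatorname{mes}h(Y)>0$ and
$$a\rho(y,z)\le|h(y)-h(z)|\le b\rho(y,z),\quad y,z\in Y.$$
Extend $h$ to a $b$-Lipschitz function on $X$, and define $f\in\mathcal M_1$ by
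$$f_1=h+(a+b)\operatorname{dist}(\cdot,Y),\qquad f_2=\dots=f_n=-h+(a+b)\operatorname{dist}(\cdot,Y).$$
Let $x\in X$ and $y\in Y$, and let $z\in Y$ be a nearest point to $x$. Then
$$\begin{aligned}\max_{i=1,2}(f_i(x)-f_i(y))&=|h(x)-h(y)|+(a+b)\rho(x,z)\\&\ge a\rho(z,y)+a\rho(x,z)\ge a\rho(x,y).\end{aligned}$$
Hence every $g$ with $\|g-f\|_1\le a/2$ satisfies
$$\max_{i=1,2}(g_i(x)-g_i(y))\ge0,\quad x\in X,\ y\in Y. \tag{4.7}$$
Moreover, $\phi=g_1-g_2$ satisfies $|\phi(y)-\phi(z)|\ge|h(y)-h(z)|$ on $Y$. So the compact set $\phi(Y)$ has positive measure, and therefore so does the set of $c\in\mathbb R^n$ such that
$$c_2-c_1\in\phi(Y),\qquad c_i\le c_1-\max_Y|g_i-g_1|\quad(3\le i\le n).$$
For such $c$, take $y\in Y$ with $\phi(y)=c_2-c_1$. The indices $1$ and $2$ are both active for $g+c$ at $y$, and $y$ is a minimizer by (4.7). Thus $c\notin G(g)$, and (iii) fails. □

## 5. Sharpness of the results

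We first show that local compactness cannot be omitted when $\alpha=1$. The space below is a variant of the complete Erdős space [8].

**Example 5.1.** Let
$$X=\{x\in\ell_1:\ x_k\in2^{-k}\mathbb Z\text{ for all }k\}.$$
This space is complete and separable. Let $K\subset\mathbb R$ be compact and of positive measure, and let $\gamma:K\to X$ be Lipschitz. Extend $\gamma$ affinely over the gaps of $K$. The extension is differentiable almost everywhere, because $\ell_1$ has the Radon–Nikodým property [6]. Each coordinate of $\gamma$ is locally constant on $K$, so the derivative vanishes almost everywhere on $K$. Thus $\gamma$ is not bi-Lipschitz, and $X$ is purely 1-unrectifiable.

Put $h(x)=\sum_kx_k$ and $f=(h,-h,\dots,-h)$, and let $\|g-f\|_1<1$. For all $x$, $j$ and $k$, changing $x_k$ by one of the amounts $\pm2^{-k}$ strictly decreases $g_j$. So no $g_j$ has a local minimizer. If the open set $\mathcal F_0\cap\mathcal M_1$ met this ball, then by Proposition 2.2(i) their intersection would contain a well-posed $g$. Its solution would be a local minimizer of the active function, which is impossible. Hence $\mathcal F_0\cap\mathcal M_1$ is not dense in $\mathcal M_1$.

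The last theorem shows that the exponential order in Theorem 3.1(ii) cannot be improved. It also shows that, in general, the perturbations cannot be required to be smoother than the data.

**Theorem 5.1.** *Let $X=[0,1]$ and $0<\alpha<1$.*

(i) *There are $C_0,r_0>0$, depending only on $\alpha$, with the following property. For each $r\in(0,r_0]$ there is $f\in\mathcal M_\alpha$ with $[f]_\alpha\le1$ such that every $g$ with $\|g-f\|_\alpha\le r$ is within $\|\cdot\|_\alpha$-distance $e^{-C_0/r}$ of $\mathcal M_\alpha\setminus\mathcal F_0$. In particular, this set is not porous.*

(ii) *For each $\beta\in(\alpha,1]$ there are $f\in\mathcal M_\alpha$ and $r>0$ such that $f+p\notin\mathcal F_0$ for all $p:X\to\mathbb R^n$ with $\|p\|_\beta\le r$.*

*Proof.* Choose an integer $b\ge2$ such that $q=b^{-1/\alpha}$ satisfies $(2b+1)q<1$. Let $K\subset[0,1]$ be the self-similar Cantor set generated by $2b+1$ disjoint closed intervals of length $q$. We identify its points with sequences $x=(x_k)_{k\ge1}$ of digits $x_k\in\{-b,\dots,b\}$. There is $a\in(0,1)$ such that
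$$aq^{k-1}\le|x-y|\le q^{k-1} \tag{5.1}$$
whenever $x,y\in K$ first differ at the $k$th digit.

Given $0\le\theta_1\le\theta_2\le\dots\le1/2$, define on $K$
$$h(x)=\sum_kx_kb^{-k},\qquad u(x)=\sum_k\theta_k|x_k|b^{-k}.$$
By (5.1), the functions $u\pm h$ are $\alpha$-Hölder with constant $H=6a^{-\alpha}$. Let $\phi_\pm$ be their extensions to $[0,1]$ with the same constant. Put
$$f_1=\phi_++2H\operatorname{dist}(\cdot,K)^\alpha,\qquad f_2=\dots=f_n=\phi_-+2H\operatorname{dist}(\cdot,K)^\alpha .$$
Then $[f]_\alpha\le3H$.

Let $N\ge2$. Assume that $p:X\to\mathbb R^n$ satisfies $\|p\|_\alpha\le1/2$ and
$$|p_i(x)-p_i(y)|<(\theta_{k+1}-\theta_k)b^{-k} \tag{5.2}$$
for all $i$, all $k\le N$, and all $x,y\in K$ which first differ at the $k$th digit. Put $g=f+p$ and $g^*=\max_{i\ge2}g_i$, and let $x$ minimize $\hat g$. Passing from a point outside $K$ to a nearest point of $K$ strictly decreases every $g_i$, so $x\in K$. We claim that
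$$|g_1(x)-g^*(x)|\le2b^{-N}. \tag{5.3}$$

Suppose that $g_1(x)>g^*(x)+2b^{-N}$. If $x_N>-b$, decrease $x_N$ by $1$. Then $h$ decreases by $b^{-N}$, and each $u+p_i$ changes by less than $\theta_{N+1}b^{-N}\le b^{-N}/2$. So $g_1$ decreases and $g^*$ increases by less than $2b^{-N}$. This contradicts the minimality of $x$. Hence $x_N=-b$.

Next suppose that $k<N$, $x_{k+1}=-b$ and $x_k>-b$. Replace the digits $(x_k,x_{k+1})$ by $(x_k-1,0)$. Then $h$ does not change, and $u$ decreases by at least $(\theta_{k+1}-\theta_k)b^{-k}$. By (5.2), every $g_i$ strictly decreases, which is again impossible. It follows that $x_1=\dots=x_N=-b$. Therefore
$$h(x)\le-1-b^{-1}+\sum_{k\ge3}b^{1-k}\le-1,$$
and $g_1(x)-g^*(x)\le2h(x)+1<0$, a contradiction. The case $g^*(x)>g_1(x)+2b^{-N}$ is excluded in the same way, with the signs of the digits reversed. This proves (5.3).

By (5.3), we can add a constant from $[0,2b^{-N}]$ to one component of $g$ so that two indices are active at $x$ and $\hat g(x)$ is unchanged. The point $x$ remains a minimizer. Thus $g$ is within $\|\cdot\|_\alpha$-distance $2b^{-N}$ of $\mathcal M_\alpha\setminus\mathcal F_0$.

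(i) Let $r\le r_0=1/(24bH)$. Put $N=\lfloor2r_0/r\rfloor\ge2$ and $\theta_k=\min\{k-1,N\}/(2N)$. If $\|p\|_\alpha\le3Hr$, then $\|p\|_\alpha\le1/(4bN)$, and (5.2) follows from (5.1). The set $\mathcal F_0$ is invariant under multiplication by positive numbers. So every point of the ball of radius $r$ about $f/(3H)$ is within distance
$$2b^{-N}/(3H)\le b^{-r_0/r}$$
of $\mathcal M_\alpha\setminus\mathcal F_0$. Thus $f/(3H)$ has the required property, with $C_0=r_0\log b$.

(ii) Put
$$\mu=b^{1-\beta/\alpha}<1,\qquad\theta_k=(1-\mu^{k-1})/2,\qquad r=(1-\mu)/(4b).$$
Let $\|p\|_\beta\le r$. Then $\|p\|_\alpha\le1/2$, and by (5.1) the left side of (5.2) is at most
$$rb\mu^{k-1}b^{-k}=\tfrac12(\theta_{k+1}-\theta_k)b^{-k}.$$
So (5.3) holds for every $N$. Two indices are therefore active at every minimizer of $\widehat{f+p}$, and $f+p\notin\mathcal F_0$. □
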